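# Robust PCA with a Few Random Subspace Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Pursuit (PCP) separates an $n\times n$ matrix $L$ of rank $r$ from a constant fraction of random outliers. For $r\gg\sqrt n$ its guarantee needs a joint incoherence condition, which no efficient method can drop if planted clique is hard. The modified-PCP program of Zhan and Vaswani relaxes this condition by using a known part of the column space of $L$. We ask how many directions must be known for the condition to disappear. Modified-PCP needs at least $r-O(\sqrt n)$. We show that about $r^2/n$ random directions suffice when $L$ is well conditioned and the outliers have random signs. For every small $\epsilon>0$, a polynomial-time algorithm given $n^\epsilon r^2/n$ such directions recovers $L$ exactly from a constant fraction of outliers of arbitrary magnitudes. The result also holds when the directions are drawn from any dense $p$-dimensional subspace containing the column space, with $p$ in place of $r$. In that model the exponent in $p^2/n$ is optimal, assuming that a planted biclique problem is hard.

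## I. Introduction

Robust PCA asks for a low-rank matrix $L=U\Sigma V^*$ and a sparse matrix $S$, given their sum $M$. Candès et al. [2] proved that PCP, which minimizes $\|\tilde L\|_*+\lambda\|M-\tilde L\|_1$, finds them exactly under three conditions on $L$. The first two say that $U$ and $V$ are dense, i.e., that their rows are short. The third, called joint incoherence, requires $\|UV^*\|_\infty\lesssim 1/\sqrt n$ up to logarithms. It excludes, for example, every positive semidefinite matrix of rank $r\gg\sqrt n$. Chen [3] showed that an efficient algorithm without this condition would find planted cliques of size much less than $\sqrt n$.

Zhan and Vaswani [1] observed that a part of the column space is often available from outlier-free training data. Given a basis $G$ for it, their modified-PCP solves

$$\text{minimize}\ \ \|\tilde L_{\rm new}\|_*+\lambda\|\tilde S\|_1\quad\text{subject to}\quad \tilde L_{\rm new}+G\tilde X^*+\tilde S=M. \tag{1}$$

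The third condition is then needed only for $(I-GG^*)L$. This helps when $G$ already contains most of the column space.

*Contribution:* We study how little subspace knowledge is enough to remove the third condition altogether. Theorem III.1 shows that about $r^2/n$ random directions are enough. At $r=n^{0.6}$, for instance, this is about $n^{0.2}$ directions, whereas (1) needs $(1-o(1))n^{0.6}$ however they are chosen (Proposition III.3). To our knowledge, this is the first exact recovery guarantee at a constant outlier rate that needs neither joint incoherence nor knowledge of most of the subspace. Theorem IV.1 gives a conditional lower bound with the same exponent.

The algorithm does not project the known directions out. It uses them as a random sketch of the projector onto the whole subspace. The sketch is very poor in operator norm, but it is good enough to correct the nearly sparse errors that a PCP-type program makes.

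**Notation.** We write $X^*$ for the transpose, $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms, and $\sigma_i(X)$ for the singular values. The symbol $\|\cdot\|$ denotes the operator or Euclidean norm. The maps
$${\rm clip}_h(x)=\max\{-h,\min\{x,h\}\},\qquad \mathfrak S_h(x)=x-{\rm clip}_h(x)$$
act entrywise, as do absolute values and inequalities between vectors. We put $\mathcal P_{T^\perp}H=(I-UU^*)H(I-VV^*)$ and $\mathcal P_TH=H-\mathcal P_{T^\perp}H$.

## II. Problem definition and proposed solution

### A. Problem Definition

We observe $M=L+S\in\mathbb R^{n_1\times n_2}$, where $L$ is fixed and has rank $r$. Let $n=\max(n_1,n_2)\ge2$.

The outliers are $S_{ij}=E_{ij}S^0_{ij}$. The magnitudes $S^0_{ij}\ge0$ are fixed and arbitrary. The $E_{ij}$ are independent, equal to $\pm1$ with probability $\rho/2$ each, and zero otherwise. Let $\Omega$ be the support of $E$, and $\Omega_j$ that of its $j$th column.

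The columns of $L$ lie in an unknown $p$-dimensional subspace with orthogonal projector $P$. The basic case is $P=UU^*$ and $p=r$. We are given a training matrix $M_G$ with $d\le p$ independent $\mathcal N(0,P)$ columns, independent of $E$.

Equivalently, we are given $p$ and an orthonormal basis $G$ of a uniformly random $d$-dimensional subspace of ${\rm range}(P)$. Indeed, $M_G$ has the law of
$$G\,O\,(\Xi^*\Xi)^{1/2}, \tag{2}$$
where $O$ is an independent Haar orthogonal $d\times d$ matrix and $\Xi$ is an independent $p\times d$ standard Gaussian matrix.

We also know numbers $\sigma,\nu_1,\nu_2>0$ such that
$$\sigma_r(L)\ge\sigma,\qquad \max_i\|Pe_i\|^2\le\nu_1,\qquad \max_j\|Le_j\|^2\le\nu_2\sigma^2. \tag{3}$$
These imply $\|U^*e_i\|^2\le\nu_1$ and $\|V^*e_j\|^2\le\nu_2$. Define
$$A^2=\max\{1,\ n\nu_1\nu_2,\ p\nu_1\}.$$
The Cauchy–Schwarz inequality gives $\|UV^*\|_\infty\le A/\sqrt n$. Thus $A$ is essentially the factor, noted in [1, Sec. III-C], by which the first two conditions fall short of implying the third. The goal is to recover $L$ when $A$ is large.

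### B. Proposed Solution

Divide $M$ by $\sigma$, so that $\sigma=1$. Fix an integer $J\ge1$. With a numerical constant $C_0\ge1$, set
$$K=\frac{M_GM_G^*}{d},\qquad \lambda=\frac1{C_0\sqrt n},\qquad \beta=(16C_0A)^{-1/J},\qquad h_k=\frac{2A}{\sqrt n}\,\beta^{k-1}.$$
The levels $h_k$ decrease to $h_{J+1}=\lambda/8$. Let
$$\mathcal C=\{X:\ \|X\|_\infty\le A/\sqrt n,\ \ \max_j\|Xe_j\|^2\le\nu_2\}.$$
We have $L\in\mathcal C$, because $L_{ij}=\langle Pe_i,Le_j\rangle$.

Let $\psi$ be the minimax concave penalty of [4], given by $\psi(s)=s-s^2/2$ for $s\le1$ and $\psi(s)=1/2$ for $s\ge1$.

**Algorithm 1.** Start from $\hat L=0$ and repeat the following steps $\lceil\log_2(8n/\lambda^2)\rceil$ times.

1. *Sweep.* Set $X_0=\hat L$. For $k=1,\dots,J$, compute
$$W_k=K\big(X_{k-1}+{\rm clip}_{h_k}(M-X_{k-1})\big),\qquad X_k=X_0+\mathfrak S_{h_{k+1}/2}(W_k-X_0).$$
Obtain $Z$ from $X_J$ by zeroing every column of norm greater than $4\sqrt{\nu_2}$.

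2. *Convex step.* Set
$$\hat L=\arg\min_{X\in\mathcal C}\ \sum_i\psi(\sigma_i(X))+\lambda\|M-X\|_1+\|X-Z\|_F^2. \tag{4}$$

Return $\hat L$ and $\hat S=M-\hat L$.

The quadratic term makes (4) strongly convex, as shown in Sec. V-C. Geometrically decreasing thresholds were used for robust PCA in [5].

Each step removes the kind of error that the other leaves. The convex step ignores errors in $Z$ that are entrywise below $\lambda/8$, and its own error has small $\ell_1$ norm. The sweep turns an error of small $\ell_1$ norm into one that is mostly below $\lambda/8$.

## III. Correctness Result

### A. Assumptions

For numerical constants $c,C>0$, assume that
$$\nu_2\log n\le c,\qquad J^2(\rho+\nu_1\log n)\le c, \tag{5}$$
$$C\,J^2A^{2+2/J}\log n\le d\le p. \tag{6}$$
Condition (5) bounds the outlier rate and requires denseness. Condition (6) replaces joint incoherence.

### B. Main Result

**Theorem III.1.** *There are numerical constants $c,C,C_0$ such that, under (3), (5) and (6), Algorithm 1 returns $L$ and $S$ exactly with probability at least $1-6n^{-10}$.*

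The proof is in Sec. V.

To interpret the result, let $n_1=n_2=n$ and $P=UU^*$. Suppose that the rows of $U$ and $V$ have squared norms at most $\mu r/n$, and that $L$ has condition number $\kappa$. We may then take $\nu_1=\mu r/n$ and $\nu_2=\kappa^2\mu r/n$, so that $A=\max\{1,\kappa\mu r/\sqrt n\}$.

**Corollary III.2.** *In this setting, let $r=n^{\gamma+o(1)}$ for a fixed $\gamma\in(1/2,1)$, and let $\kappa\mu=n^{o(1)}$. There are numerical constants $c',C'$ such that, for large $n$, the conclusion of Theorem III.1 holds in each of the following cases.*

- *(a) $0<\epsilon<1-\gamma$ is fixed, $\rho\le c'\epsilon^2$, and $d=\lceil n^\epsilon r^2/n\rceil$.*
- *(b) $\rho\le c'/\log^2n$ and $d=\lceil C'\kappa^2\mu^2(r^2/n)\log^3n\rceil$.*

*Proof.* For (a), take $J=\lceil1/\epsilon\rceil$, so that $A^{2/J}\le n^{(2\gamma-1)\epsilon+o(1)}$. For (b), take $J=\lceil\log n\rceil$, so that $A^{2/J}\le e$. ∎

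### C. Discussion w.r.t. modified-PCP

The following example satisfies the assumptions above with $\mu=\kappa=1$. It shows that no analysis of (1) could give Corollary III.2.

**Proposition III.3.** *Let $r$ divide $n$. Let $L$ be the $n\times n$ block diagonal projector with $r$ equal blocks whose entries are all $r/n$, and let all $S^0_{ij}>0$. With probability at least $1-e^{-\rho n/8}$, program (1) fails to recover $S$ for every $\lambda>0$ and every $G$ with fewer than $r-\sqrt{2n/\rho}$ columns.*

*Proof.* With the stated probability, $|\Omega_1|\ge\rho n/2$. Suppose that $(L',X,S)$ solves (1) and that $G$ has $r_G$ columns. The optimality conditions give $Y\in\partial\|L'\|_*\cap\lambda\,\partial\|S\|_1$ with $G^*Y=0$.

Since $\|Ye_1\|\le1$, we have $\lambda\le\sqrt{2/(\rho n)}$. The matrix $L'=L-GX^*$ has at least $r-r_G$ singular values that are at least one. Therefore
$$r-r_G\le\|L'\|_*=\langle Y,L\rangle\le\lambda\|L\|_1=\lambda n\le\sqrt{2n/\rho}.\qquad∎$$

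The guarantee of [1] keeps three advantages. It has no condition number, it allows fixed outlier signs, and it does not need $G$ to be random.

Some randomness in $G$ is essential for a result like ours. A worst-case $G$ with $r-1$ correct directions can omit exactly a planted clique that occupies its own rows and columns. This leaves the hard instance of [3].

*Discussion w.r.t. other work.* Without side information, the guarantees of [5], [6] need only standard incoherence, but then allow an outlier fraction of order $1/(\mu r)$. Robust PCA with features [7] assumes known subspaces that contain the entire column and row spaces. NORST [8] needs an $r$-dimensional initial estimate at a small angle from the true subspace, and an outlier fraction of order $1/(\mu r)$ per column. In Corollary III.2, all but a vanishing fraction of the dimensions of ${\rm range}(L)$ are orthogonal to $G$.

## IV. A lower bound for efficient algorithms

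Fix $q\in(0,1/2]$ and a small $\epsilon>0$. In the *biclique problem*, we observe a binary matrix $[B_1\ B_2]$, where $B_1$ is $n\times N$ and $B_2$ is $n\times d$.

Under the null law, the entries are independent ${\rm Ber}(q)$. Under the planted law, we also draw sets $I\subset[n]$, $I_1\subset[N]$ and $I_2\subset[d]$. Indices are included independently, with probabilities $n^{-1/2-\epsilon}$, $N^{-1/2-\epsilon}$ and $d^{-1/2-\epsilon}$ respectively. We then set $B_1=1$ on $I\times I_1$ and $B_2=1$ on $I\times I_2$.

**Theorem IV.1.** *Fix $\rho\in(0,1)$, $\gamma\in(1/2,1)$ and $0<\xi<2\gamma-1$. Let*
$$p=\lfloor n^\gamma\rfloor,\qquad d=\lfloor n^\xi\rfloor,\qquad \nu_1=\nu_2=3p/n.$$
*Suppose that a randomized polynomial-time algorithm recovers $L$ with probability at least $2/3$ on every $n\times n$ instance satisfying (3).*

*Then, for all small enough $\epsilon>0$, the biclique problem with $q=\rho/2$ and $N=n$ has a polynomial-time test that accepts with probability at least $2/3-o(1)$ under the planted law and $o(1)$ under the null. If $\xi>2-2\gamma$, the same holds with $N=d$.*

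The proof is in Appendix C. As usual in such reductions, we allow exact real arithmetic and sampling.

*Discussion w.r.t. the hardness assumption.* For $N=d$, the biclique problem is unbalanced bipartite planted clique below the square-root threshold on both sides. Brennan and Bresler [9] conjecture that this is hard. They state the conjecture at density $1/2$, whereas we need the constant density $\rho/2$. Since training columns can be discarded, the case $N=d$ covers every $\xi<2\gamma-1$ when $\gamma>3/4$.

For $\gamma\le3/4$ we need the variant with $N=n$. Appendix D proves that both versions are hard for polynomials of degree $(\log n)^{3/2}$, in the sense of [12].

*Discussion w.r.t. Theorem III.1.* Here $A^2=9p^2/n$. For every $\xi\in(2\gamma-1,\gamma)$, Algorithm 1 succeeds at some constant outlier rate. For $\xi<2\gamma-1$, under the hardness assumption, no efficient algorithm succeeds at any constant rate. The hard instances have ${\rm range}(L)$ strictly inside ${\rm range}(P)$. We do not prove optimality for the subclass $P=UU^*$.

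## V. Proof of Theorem III.1: main lemmas

The main new step is Lemma V.4, which analyzes the sweep. The two probabilistic lemmas use standard tools and are proved in the Appendix. Throughout, $\sigma=1$.

### A. Two Lemmas

**Lemma V.1.** *For suitable $c$ and $C_0$, under (3) and (5), the following hold with probability at least $1-2n^{-10}$.*

- *(a) For every matrix $H$,*
$$\|S-H\|_1-\|S\|_1\ge\tfrac12\|H\|_1-\lambda^{-1}\|\mathcal P_{T^\perp}H\|_*.$$
- *(b) For every $j$ and every $x$ supported on $\Omega_j$, we have $\|Px\|^2\le\bar\rho\|x\|^2$, where $\bar\rho=2\rho+12\nu_1\log n$.*

Write $\|x\|_K=(x^*Kx)^{1/2}$.

**Lemma V.2.** *Let $\eta=C_1\sqrt{\nu_1\log n/d}$, for a suitable numerical constant $C_1$. If (3) holds and $\max(J,\log n)\le d\le p$, then the following hold with probability at least $1-4n^{-10}$.*

- *(a) $\|x\|_K\le\|Px\|+\eta\|x\|_1$ for every $x$.*
- *(b) $\|KL-L\|_\infty\le\eta\sqrt{\nu_2}$.*
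- *(c) $\|K\,{\rm clip}_{h_k}(S)\|_\infty\le\eta\sqrt p\,h_k$ for $k=1,\dots,J$.*

From now on we assume the conclusions of both lemmas. The rest of the argument is deterministic, so the same data can be reused in every iteration.

Take $c\le1/768$ and $C\ge(2000C_0C_1)^2$. Since $\beta\ge A^{-1/J}/(16C_0)$, assumptions (5) and (6) give
$$J^2\bar\rho\le\frac1{64},\qquad \eta\sqrt{\nu_2}\le\frac{\lambda}{2000J},\qquad \eta\sqrt p\le\frac\beta8. \tag{7}$$

### B. Proof Architecture

We measure the errors of the two steps by
$$\Phi(H)=\|H\|_F^2+\lambda\|H\|_1,\qquad D(Z)=\|\mathfrak S_{\lambda/8}(Z-L)\|_F.$$

**Lemma V.3.** *For every $Z$, the solution of (4) satisfies $\Phi(\hat L-L)\le16D(Z)^2$. If $D(Z)\le\lambda/8$, then $\hat L=L$.*

**Lemma V.4.** *For every $X_0\in\mathcal C$, the output of the sweep satisfies $D(Z)^2\le\Phi(X_0-L)/32$.*

These two lemmas prove the theorem. Initially,
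$$\Phi(-L)\le n\nu_2+\lambda n\sqrt{n\nu_2}\le2n,$$
and each iteration at least halves $\Phi(\hat L-L)$. Before the last iteration, therefore, $\Phi(\hat L-L)\le\lambda^2/2$. The last sweep gives $D(Z)\le\lambda/8$, and the last convex step returns $L$.

### C. The convex step

*Proof of Lemma V.3.* Let $\varphi(s)=\psi(s)+s^2/2$. This equals $s$ on $[0,1]$ and $(s^2+1)/2$ on $[1,\infty)$. It is convex and increasing, so $f(X)=\sum_i\varphi(\sigma_i(X))$ is convex. Up to a constant, the objective in (4) is
$$F(X)=f(X)+\tfrac12\|X\|_F^2-2\langle Z,X\rangle+\lambda\|M-X\|_1.$$

For $s,y\ge0$ we have $\varphi(s)\ge ys-(y^2-1)_+/2$. By von Neumann's trace inequality, for all $X$ and $Y$,
$$f(X)\ge\langle Y,X\rangle-\tfrac12\sum_i(\sigma_i(Y)^2-1)_+. \tag{8}$$

Let $H=\hat L-L$. Choose $W=\mathcal P_{T^\perp}W$ with $\|W\|\le1$ and $\langle W,H\rangle=\|\mathcal P_{T^\perp}H\|_*$. Take $Y=L+W$. Since $\sigma_r(L)\ge1$, inequality (8) is an equality at $X=L$. Hence
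$$f(L+H)\ge f(L)+\langle L,H\rangle+\|\mathcal P_{T^\perp}H\|_*.$$
The matrix $UV^*$ does not appear here. Its place is taken by $L$, which $Z$ approximately cancels.

Using $L\in\mathcal C$ and Lemma V.1(a),
$$0\ge F(\hat L)-F(L)\ge\tfrac12\|H\|_F^2+\tfrac\lambda2\|H\|_1-2\langle Z-L,H\rangle.$$
Splitting $Z-L$ at level $\lambda/8$ gives $\langle Z-L,H\rangle\le\frac\lambda8\|H\|_1+D(Z)\|H\|_F$. Thus
$$\tfrac12\|H\|_F^2+\tfrac\lambda4\|H\|_1\le2D(Z)\|H\|_F. \tag{9}$$

The right side is at most $\frac14\|H\|_F^2+4D(Z)^2$, which proves the first claim. If $D(Z)\le\lambda/8$, the right side is at most $\frac\lambda4\|H\|_1$, and so $H=0$. ∎

If (4) is solved over $\mathcal C$ only to additive accuracy $\delta$, the first bound grows by $4\delta$. An inexact solver therefore gives any desired precision in polynomial time.

### D. The sweep

The norm of $K$ is of order $p/d$, which is large. The next lemma shows that $K$ followed by soft thresholding nevertheless does not amplify errors. Define
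$$\|x\|_\eta=\|x\|+\eta\|x\|_1.$$
By Lemma V.2(a), $\|x\|_K\le\|x\|_\eta$.

**Lemma V.5.** *If $2\eta\|v\|_K\le t$, then $\|\mathfrak S_t(Kv)\|_\eta\le\|v\|_K$.*

*Proof.* Put $u=\mathfrak S_t(Kv)$ and $b=\|v\|_K$. We may assume that $b>0$. By Cauchy–Schwarz for the form $K$,
$$\|u\|^2+t\|u\|_1=\langle u,Kv\rangle\le b\|u\|_K\le b\|u\|+b\eta\|u\|_1.$$
Since $t\ge2b\eta$, this gives $b\eta\|u\|_1\le\|u\|(b-\|u\|)$. It follows that $\|u\|\le b$, and then that $\eta\|u\|_1\le b-\|u\|$. ∎

*Proof of Lemma V.4.* Both sides are sums over columns, so fix a column $j$. Let $\ell,s,x_k,w_k,z$ be the $j$th columns of $L,S,X_k,W_k,Z$, and let $g_k=x_k-\ell$. Since $X_0,L\in\mathcal C$, we have $\|g_0\|\le2\sqrt{\nu_2}$ and $\|g_0\|_\infty\le h_1$. We must show that
$$\|\mathfrak S_{\lambda/8}(z-\ell)\|^2\le\tfrac1{32}\big(\|g_0\|^2+\lambda\|g_0\|_1\big). \tag{10}$$

The left side is always at most $\|z-\ell\|^2\le25\nu_2$. So (10) holds if $\|g_0\|_1>800\nu_2/\lambda$.

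Assume now that $\|g_0\|_1\le800\nu_2/\lambda$, and set
$$\alpha=\sqrt{\bar\rho}\,\|g_0\|+\eta\|g_0\|_1.$$
By (7), $J\alpha\le(\frac14+\frac25)\sqrt{\nu_2}\le\sqrt{\nu_2}$.

We claim that for $k=0,\dots,J$ there is a vector $u_k$ with
$$|g_k|\le\min\{|g_0|,h_{k+1}\}+|u_k|,\qquad \|u_k\|_\eta\le k\alpha. \tag{11}$$
For $k=0$, take $u_0=0$. Suppose that (11) holds for $k-1$.

*Step 1: the input to $K$.* This input equals $\ell+{\rm clip}_{h_k}(s)+v$, where
$$v=g_{k-1}+{\rm clip}_{h_k}(s-g_{k-1})-{\rm clip}_{h_k}(s).$$
Clipping is nondecreasing and 1-Lipschitz, so $|v|\le|g_{k-1}|\le|g_0|+|u_{k-1}|$. Off $\Omega_j$ we have $v=\mathfrak S_{h_k}(g_{k-1})$, and there (11) gives $|v|\le|u_{k-1}|$.

Hence $v=v'+v''$, where $v'$ is supported on $\Omega_j$, $|v'|\le|g_0|$ and $|v''|\le|u_{k-1}|$. By Lemmas V.1(b) and V.2(a),
$$\|v\|_K\le\|v'\|_K+\|v''\|_K\le\alpha+\|u_{k-1}\|_\eta\le k\alpha.$$

*Step 2: the output of $K$.* Define $u_k=\mathfrak S_{h_{k+1}/4}(Kv)$. By (7),
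$$2\eta\|v\|_K\le2\eta\sqrt{\nu_2}\le\lambda/32\le h_{k+1}/4.$$
Lemma V.5 therefore gives $\|u_k\|_\eta\le k\alpha$. Next, write
$$w_k-\ell=(K\ell-\ell)+K\,{\rm clip}_{h_k}(s)+Kv.$$
By Lemma V.2(b),(c) and (7), each of the first two terms has entries of size at most $h_{k+1}/8$. Thus $w_k-\ell=u_k+\zeta$, with $\|\zeta\|_\infty\le h_{k+1}/2$.

*Step 3: the update.* By the definition of $X_k$, the $i$th entry of $g_k$ is the point nearest to $(g_0)_i$ in the interval
$$(u_k)_i+\big[\zeta_i-h_{k+1}/2,\ \zeta_i+h_{k+1}/2\big].$$
The bracketed interval contains $0$ and lies in $[-h_{k+1},h_{k+1}]$. Its nearest point to $(g_0)_i$ therefore has size at most $\min\{|(g_0)_i|,h_{k+1}\}$. Shifting the interval by $(u_k)_i$ moves that point by at most $|(u_k)_i|$. This proves (11).

At $k=J$, (11) gives $\|x_J\|\le\|\ell\|+\|g_0\|+J\alpha\le4\sqrt{\nu_2}$, so $z=x_J$. Since $h_{J+1}=\lambda/8$, it also gives $|\mathfrak S_{\lambda/8}(z-\ell)|\le|u_J|$. Finally, by (7),
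$$\|u_J\|^2\le2J^2\bar\rho\|g_0\|^2+2J^2\eta^2\,\frac{800\nu_2}{\lambda}\|g_0\|_1\le\frac{\|g_0\|^2}{32}+\frac{\lambda\|g_0\|_1}{2500}.$$
This proves (10). ∎

## VI. Conclusions

Partial subspace knowledge is useful long before it becomes accurate. For well-conditioned matrices, about $r^2/n$ random directions of the column space remove the joint incoherence condition, while modified-PCP needs almost all $r$ directions. When the directions come from a subspace containing the column space, the exponent is optimal under a planted biclique assumption.

It remains open whether the condition number and the random signs can be removed, and whether a polylogarithmic overhead suffices at a constant outlier rate. It is also open whether the lower bound holds when $P=UU^*$.

## Appendix

### A. Proof of Lemma V.1

Part (a) uses symmetrization and contraction, in the way they are used to sample subspaces of $L_1$ in [17]. Let $\delta_{ij}=|E_{ij}|$. Entrywise convexity gives
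$$\|S-H\|_1-\|S\|_1\ge(1-\rho)\|H\|_1-\langle E,H\rangle-\sum_{i,j}(\delta_{ij}-\rho)|H_{ij}|. \tag{12}$$

Define the norm $\mathsf N(H)=\frac14\|H\|_1+\lambda^{-1}\|\mathcal P_{T^\perp}H\|_*$. Let $R$ be a matrix of independent symmetric signs. With suprema taken over $\mathsf N(H)\le1$, put
$$Q_0=\sup|\langle R,H\rangle|,\qquad Q_1=\sup|\langle E,H\rangle|,\qquad Q_2=\sup\Big|\sum_{i,j}(\delta_{ij}-\rho)|H_{ij}|\Big|.$$

Let $m=10\log n$. The matrix $E$ has the law of $(\delta_{ij}R_{ij})$, which is a conditional expectation of $R$. Jensen's inequality gives $\|Q_1\|_{L^m}\le\|Q_0\|_{L^m}$.

For $Q_2$, symmetrization replaces $\delta_{ij}-\rho$ by $R_{ij}\delta_{ij}$ at the cost of a factor 2. The contraction inequality [13, Theorem 4.12] says that applying 1-Lipschitz maps vanishing at zero to the coordinates increases the $L^m$ norm of such a Rademacher supremum by at most a factor 2. We apply it to the maps $x\mapsto\delta_{ij}|x|$ and obtain $\|Q_2\|_{L^m}\le4\|Q_0\|_{L^m}$.

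Since $\langle R,H\rangle=\langle\mathcal P_TR,H\rangle+\langle R,\mathcal P_{T^\perp}H\rangle$,
$$Q_0\le4\|\mathcal P_TR\|_\infty+\lambda\|R\|.$$
Each entry of $\mathcal P_TR$ is a Rademacher sum of variance at most $\nu_1+\nu_2$. Khintchine's inequality bounds the $L^m$ norm of $\|\mathcal P_TR\|_\infty$ by $n^{2/m}\sqrt{m(\nu_1+\nu_2)}$. The $L^m$ norm of $\|R\|$ is $O(\sqrt n)$ [16, Theorem 5.39].

For $c$ small and $C_0$ large, therefore, $\|Q_1+Q_2\|_{L^m}\le1/e$. By Markov's inequality, $Q_1+Q_2\le1$ with probability at least $1-n^{-10}$. On this event, the right side of (12) is at least $\frac34\|H\|_1-\mathsf N(H)$, since $\rho\le1/4$. This is (a).

For (b), the best constant for column $j$ is $\|\sum_i\delta_{ij}Pe_ie_i^*P\|$. The summands are independent and positive semidefinite, have norms at most $\nu_1$, and have total mean $\rho P$. By the matrix Chernoff bound [14], the norm exceeds $t$ with probability at most $n\exp(((e-1)\rho-t)/\nu_1)$. At $t=\bar\rho$ this is at most $n^{-11}$. A union bound over $j$ finishes the proof. ∎

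### B. Proof of Lemma V.2

Write $M_G=P\Xi$, where $\Xi$ is an $n_1\times d$ standard Gaussian matrix. Implied constants below are numerical.

(a) By [15, Theorem 1.4], for any bounded set $\mathcal T$, with probability at least $1-e^{-t^2}$,
$$\sup_{x\in\mathcal T}\big|\|\Xi^*x\|-\sqrt d\|x\|\big|\lesssim w(\mathcal T)+t\sup_{x\in\mathcal T}\|x\|,$$
where $w$ is the Gaussian width. Take $\mathcal T=\{Px:\|x\|_1\le1\}$ and $t^2=10\log n$. This set has radius at most $\sqrt{\nu_1}$ and width at most $\sqrt{2\nu_1\log(2n)}$. Homogeneity gives (a). On the same event, $K_{ii}\lesssim\nu_1$ for all $i$.

(b) The entry $(KL)_{ij}$ has mean $L_{ij}$. It is an average of $d$ independent products of two centered Gaussians, whose variances are at most $\nu_1$ and $\nu_2$. Apply Bernstein's inequality [16, Proposition 5.16], using $d\ge\log n$, and take a union bound. This gives $\|KL-L\|_\infty\lesssim\sqrt{\nu_1\nu_2\log n/d}$ with probability at least $1-n^{-10}$.

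(c) Since $\log n\le d\le p$, we have $\|K\|\lesssim p/d$ with probability at least $1-n^{-10}$ [16, Corollary 5.35]. Then
$$\|Ke_i\|^2\le\|K\|K_{ii}\lesssim p\nu_1/d.$$
The entries of ${\rm clip}_{h_k}(S)$ are independent, centered, bounded by $h_k$, and independent of $K$. Hoeffding's inequality and a union bound over at most $n^3$ triples $(i,j,k)$ give (c), except with a further probability $n^{-10}$. ∎

### C. Proof of Theorem IV.1

We turn $B_1$ into $M$, following the idea of [3]. We turn $B_2$ into $G$ through a sparse spiked matrix, in the spirit of [9], [10], using a Gaussianization map of the kind introduced in [11].

The test runs the construction below for all possible values $k,k_1,k_2$ of $|I|,|I_1|,|I_2|$. It accepts if some run outputs the indicator of an all-ones submatrix of $B_1$ with at least $t=\lceil\log^2n\rceil$ rows and columns. Under the null, such a submatrix exists with probability at most $n^{2t}q^{t^2}=o(1)$.

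Under the planted law, condition on $I,I_1,I_2$ and consider the run with the correct sizes. With probability $1-o(1)$, these sizes are within a factor 2 of their means. For small $\epsilon$, this gives $k,k_1\ge n/p$. When $N=d$, the bound on $k_1$ uses $\xi>2-2\gamma$.

*Construction of $M$.* Keep the ones of $B_1$. Independently replace each zero by $-1$ with probability $q/(1-q)$. Append $n-N$ columns distributed like those of $E$. The result has the law of $L+S$, where $L=\mathbf 1_I\mathbf 1_{I_1}^*$, and $S^0$ is zero on $I\times I_1$ and one elsewhere. With $\sigma=\sqrt{kk_1}$, we have $\|Le_j\|^2\le\sigma^2/k_1\le\nu_2\sigma^2$.

*Construction of $G$.* Draw independent variables $b\sim{\rm Beta}(\frac{p-d}2,\frac{n-p}2)$ and $Q\sim\chi^2_d$. Set
$$\theta=1/b-1,\qquad \tau=\sqrt{\theta Q/(kk_2)}.$$
With probability $1-o(1)$, we have $\tau^2=O((nd)^{1/2+\epsilon}/p)$. This is polynomially small for small $\epsilon$, because $\xi<2\gamma-1$. We abandon the run if $\tau>1/\log^2n$.

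Let $\omega$ be the standard normal density. Let $\omega_1$ be the $\mathcal N(\tau,1)$ density conditioned on $[-\log n,\log n]$. For large $n$ we have $\omega_1\le2\omega$, so $\omega_0=(\omega-q\omega_1)/(1-q)$ is a density.

Independently replace each one in $B_2$ by a sample from $\omega_1$, and each zero by a sample from $\omega_0$. Unplanted entries become exactly standard normal. Planted entries are within $o(n^{-2})$ of $\mathcal N(\tau,1)$ in total variation. Up to total variation $o(1)$, we therefore obtain
$$\Gamma=\Xi+\tau\mathbf 1_I\mathbf 1_{I_2}^*,$$
with $\Xi$ standard Gaussian. Let $G$ be an orthonormal basis of ${\rm range}(\Gamma)$.

*The law of $G$.* Let $a=\mathbf 1_I/\sqrt k$. Let $P$ project onto a uniformly random $p$-dimensional subspace containing $a$. We claim that ${\rm range}(G)$ has the law of a uniformly random $d$-dimensional subspace of ${\rm range}(P)$.

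Both laws are invariant under orthogonal maps that fix $a$. The orbits of this group are determined by $\|G^*a\|$, so it suffices to compare the laws of this scalar.

Put $y=\Gamma^*a$. This is a standard Gaussian vector plus an independent vector of squared norm $\theta Q$. Given $b$, rotation invariance gives $\|y\|^2\sim(1+\theta)\chi_d^2=\chi_d^2/b$. The component $\Xi'$ of $\Gamma$ in $a^\perp$ is an independent $(n-1)\times d$ standard Gaussian matrix. The Sherman–Morrison formula and the inverse Wishart law give
$$\frac{\|G^*a\|^2}{1-\|G^*a\|^2}=y^*(\Xi'^*\Xi')^{-1}y\ \sim\ \frac{\chi^2_d}{b\,\chi^2_{n-d}}\ \sim\ \frac{\chi^2_d}{\chi^2_{p-d}},$$
where the variables in each ratio are independent. The last ratio is also the law for a uniform $d$-dimensional subspace of a $p$-dimensional space containing $a$. This proves the claim.

*Conclusion.* With probability $1-o(1)$, we have $\max_i\|Pe_i\|^2\le1/k+2p/n\le\nu_1$. Convert $G$ to $M_G$ by (2). Given the planted sets, $M_G$ is independent of $M$. Thus $(M,M_G)$ is within $o(1)$ in total variation of a mixture of instances satisfying (3). The algorithm outputs $L$, and the test accepts, with probability at least $2/3-o(1)$. ∎

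### D. The biclique problem is hard for low-degree polynomials

Let $N,d\ge n^{\Omega(1)}$ and $\Delta=(\log n)^{3/2}$. View the rows and columns as vertices, and let $\pi_v$ be the inclusion probability of vertex $v$. Then $\sum_v\pi_v^2\le n^{-c_1}$ for some $c_1>0$ and all large $n$.

Expand the likelihood ratio in the $q$-biased Fourier basis. Its projection onto degrees at most $\Delta$ has squared norm
$$1+\sum_{F:\ 1\le|F|\le\Delta}\Big(\frac{1-q}{q}\Big)^{|F|}\prod_{v\in V(F)}\pi_v^2,$$
where $F$ ranges over edge sets and $V(F)$ is the set of vertices that $F$ touches. The sets with $|V(F)|=m$, where $2\le m\le2\Delta$, contribute at most
$$n^{-c_1m}\min\{q^{-m^2},\ ((m^2+1)/q)^{\Delta}\}.$$

For $m\le c_1\log n/(2\log(1/q))$, the first bound is at most $n^{-c_1m/2}$. For larger $m$, the second is at most $\exp(-\Omega(\log^2n)+O(\Delta\log\Delta))$. The squared norm is therefore $1+o(1)$. ∎
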